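# Mean Field Games with Noisy Observations of Individual States: A Relative Entropy Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean field game of Şen and Caines, each agent observes its own scalar state in white noise. The drift and the running cost are bounded and Lipschitz in the states, and the diffusion coefficient is a positive constant. Under their hypotheses, we give short proofs of the two main theorems of that theory. First, if the best response feedback is Lipschitz in the filter and in the mean field, then the mean field game system has a solution, and it is unique under their gain condition. Second, if the initial states are independent with the prescribed square integrable law, then the best responses at a solution form an $O(1/\sqrt N)$-Nash equilibrium, even against deviations that use all agents' observations. The second proof compares three laws on one path space by relative entropy. It uses no property of the filter, and no property of the best response except its optimality.

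**Key words.** mean field games, partial observations, nonlinear filtering, relative entropy.

## 1. Introduction

Mean field game (MFG) theory, due to Huang, Malhamé and Caines [7] and Lasry and Lions [14], builds approximate Nash equilibria of large games from the control problem of one generic agent. Şen and Caines [17] extended the nonlinear theory to agents that observe their own states in noise. They obtain a unique solution of the MFG system under a gain condition [17, Theorem 10], and the $\epsilon$-Nash property of the resulting controls [17, Theorem 12]. Partially observed games are also studied in [16], in discrete time, and in [18], for agents that use only their current observation. Uniform notions of approximate equilibrium are considered in [5].

The method of [17] is to drive two systems by the same noises and compare their trajectories. The two systems produce different observations, hence different filters and different controls. Each comparison therefore needs a robustness estimate for the filter and a Lipschitz bound for the feedback, including the feedback of the deviating agent.

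We instead regard a control as a fixed functional of the observation paths and change the probability law. The $\epsilon$-Nash proof then has three steps.

1. The empirical measure stays within $O(1/\sqrt N)$ of the mean field, whatever one agent does.
2. Cutting every interaction between that agent and the others costs only $O(1/N)$ in relative entropy.
3. After the cut, the other agents' observations are an independent randomization, which cannot improve on the best response.

The filter is needed only for the fixed point theorem, where one estimate along a fixed observation path suffices.

The tools have known sources. Changes of measure are used for completely observed MFG by Carmona and Lacker [3] and Lacker [13], and the existence proof below follows the compactness strategy of [3]. The first step adapts the entropy method for propagation of chaos of Jabin and Wang [8]; see [9, 12] for path space versions. Removing the deviating agent from the empirical measure is a familiar device, used for example in [11]. The expectation bound in Lemma 4 goes back to Giné and Zinn [6], and the pathwise form of the likelihood to Clark [4]. Our contribution is to combine these so that the filter drops out of the $\epsilon$-Nash analysis.

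Section 2 describes the game, and Section 3 treats the filter and the best response. Section 4 proves the fixed point theorem. Section 5 proves the $\epsilon$-Nash property, and its Theorem 5 can be read directly after Section 2. Section 6 gives an example concerning the initial laws, and Section 7 concludes.

We write $g[\,\cdot\,,\mu]=\int g(\cdot,\xi)\,\mu(d\xi)$. For a signed measure $\eta$ on $\mathbb R$, let
$$\|\eta\|=\sup\Big\{\int g\,d\eta:\ |g|\le1,\ \operatorname{Lip}(g)\le 1\Big\}.$$
A law $m$ on $C([0,T])$ has time marginals $m_t$. The Wasserstein distance $D_T$ for the metric $\sup_t|x_t-x'_t|\wedge1$ metrizes weak convergence, and $\|m_t-m'_t\|\le2D_T(m,m')$.

For laws on a path space, $H_t(P|Q)$ is the relative entropy of their restrictions to $[0,t]$. If $G$ is a bounded functional of the path up to time $t$, Pinsker's inequality and the entropy inequality state that
$$|\mathbb E_PG-\mathbb E_QG|\le\|G\|_\infty\sqrt{2H_t(P|Q)},\qquad \mathbb E_PG\le H_t(P|Q)+\log\mathbb E_Qe^G.\tag{1}$$

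## 2. The Finite Population Game and the Generic Agent

For $1\le i\le N$, the state and the observation of agent $i$ satisfy
$$dz_i=f[t,z_i,u_i,\mu^N_t]\,dt+\sigma\,dw_i,\qquad dy_i=h(z_i)\,dt+d\nu_i,\qquad y_i(0)=0,\tag{2}$$
where $\mu^N_t=\frac1N\sum_j\delta_{z_j(t)}$. Here $\sigma>0$, $h$ is continuous, and the $w_i,\nu_i$ are independent Brownian motions. The cost of agent $i$ is
$$J_i^N(u)=\mathbb E\int_0^TL[z_i(t),u_i(t),\mu^N_t]\,dt.$$

A *control* is a $U$-valued progressively measurable functional of the agent's own observation path. A *centralized control* may depend on all $N$ observation paths. Filters are functionals of the observations, so this includes all the deviations admitted in [17].

We use the following hypotheses, each of which is among those of [17].

- **(B0)** The initial states are independent of each other and of the Brownian motions, and $\mathbb E z_i(0)^2\le K$.
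- **(B1)** The set $U\subset\mathbb R$ is compact. The functions $f(t,x,u,\xi)$ and $L(x,u,\xi)$ are Borel, bounded by $K$, and $K$-Lipschitz in $\xi$.
- **(B2)** The function $f$ is $K$-Lipschitz in $(x,u)$, and $h\in C^2$ with $|h'|,|h''|\le K$.

By (B1), replacing $\mu$ by $\mu'$ changes $f[t,x,u,\mu]$ and $L[x,u,\mu]$ by at most $K\|\mu-\mu'\|$.

Replace the drifts in (2) by any bounded progressively measurable functionals $b_i$ of the paths $(z_j,y_j)_{j\le N}$. By Girsanov's theorem [10, §§3.5, 5.3], the system has a weak solution, and its law $P^b$ is unique. The law $P^0$ is a product over the agents, and
$$\frac{dP^b}{dP^0}=\prod_i\exp\Big(\frac1{\sigma^2}\int_0^Tb_i\,dz_i-\frac1{2\sigma^2}\int_0^Tb_i^2\,dt\Big),\tag{3}$$
$$H_t(P^b|P^{b'})=\frac1{2\sigma^2}\sum_i\mathbb E_{P^b}\int_0^t|b_i-b_i'|^2\,ds.\tag{4}$$
Costs depend only on these laws, so the results below apply equally to strong solutions.

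Given a measurable flow $\mu=(\mu_t)$ of probability measures and a control $\alpha$, the *generic agent* obeys
$$dz=f[t,z,\alpha_t(y),\mu_t]\,dt+\sigma\,dw,\qquad dy=h(z)\,dt+d\nu.\tag{5}$$
The law of $(z,y)$ is denoted by $P^{\mu,\alpha}$, and the cost is
$$J^\mu(\alpha)=\mathbb E\int_0^TL[z(t),\alpha_t,\mu_t]\,dt.$$

## 3. Nonlinear Filtering and the Best Response

Fix $k\ge0$ and put $\rho(x)=1+|x|^k$. Let $\mathsf E_k$ be the space of functions with $\|p\|_k=\int\rho|p|\,dx<\infty$. As in [17], we assume:

- **(B3)** The generic initial state has a density $p_0\in\mathsf E_k$ and a finite second moment.

### 3.1. The Filter along a Fixed Observation Path

On an auxiliary space with expectation $\mathbb E^\circ$, let $x_t=x_0+\sigma B_t$, where $x_0$ has density $p_0$ and $B$ is an independent Brownian motion. Fix a continuous path $y$ with $y_0=0$, a measurable path $v:[0,T]\to U$, and a flow $\mu$. Put $b_s=f[s,x_s,v_s,\mu_s]$ and
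$$Z_t=\exp\Big(\frac1\sigma\int_0^tb_s\,dB_s-\frac1{2\sigma^2}\int_0^tb_s^2\,ds\Big),$$
$$\Lambda_t=\exp\Big(h(x_t)y_t-\int_0^ty_s\,dh(x_s)-\frac12\int_0^th(x_s)^2\,ds\Big).$$
Define $\varphi_t$ and $\pi_t$ by
$$\int g\varphi_t\,dx=\mathbb E^\circ[g(x_t)Z_t\Lambda_t],\qquad \pi_t=\varphi_t\Big/\!\int\varphi_t\,dx.$$

This is the Kallianpur–Striebel formula, with $\int h\,dy$ integrated by parts [1, 2, 4]. When $v=\alpha(y)$, the function $\varphi_t$ is the unnormalized (Zakai) filter for (5), and $\pi_t$ is the conditional density of $z(t)$. Both versions occur in [17]. We let $p_t[v,\mu,y]$ denote either one, the choice being fixed throughout.

Call $y$ *regular* if $\gamma_t=\exp(y_t^2/2t)$ belongs to $L^q(0,T)$ for all $q<\infty$. Observation paths are almost surely regular. Indeed $y_t=\nu_t+O(t)$, so the law of the iterated logarithm gives $\gamma_t\le\log^2(1/t)$ for small $t$.

**Lemma 1.** *Assume (B1)–(B3). For each regular $y$ there is an integrable function $\kappa:(0,T]\to[0,\infty)$ such that, for all $v,v',\mu,\mu'$,*
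$$\big\|p_t[v,\mu,y]-p_t[v',\mu',y]\big\|_k^2\le\kappa_t\int_0^t\big(|v_s-v_s'|^2+\|\mu_s-\mu_s'\|^2\big)\,ds.\tag{6}$$

*Proof.* Denote the integral in (6) by $\Delta_t^2$. Constants $C_y$ depend only on $y$ and the data. Completing the square gives
$$\log\Lambda_t=\frac{y_t^2}{2t}-\int_0^t\Big(y_s-\frac sty_t\Big)\,dh(x_s)-\frac12\int_0^t\Big(h(x_s)-\frac{y_t}t\Big)^2ds.\tag{7}$$
The Itô process $h(x_s)$ has bounded coefficients, so $\mathbb E^\circ[\Lambda_t^4\,|\,x_0]\le C_y\gamma_t^4$. Also $\mathbb E^\circ[\rho(x_t)^4\,|\,x_0]\le C\rho(x_0)^4$.

Since $dZ=\sigma^{-1}bZ\,dB$ with $b$ bounded, Itô's isometry and Gronwall's lemma give
$$\mathbb E^\circ[Z_t^2\,|\,x_0]\le C,\qquad \mathbb E^\circ[(Z_t-Z_t')^2\,|\,x_0]\le C\Delta_t^2.$$
Apply Hölder's inequality conditionally on $x_0$, and then integrate over $x_0$. This yields
$$\|\varphi_t\|_k\le C_y\gamma_t,\qquad \|\varphi_t-\varphi'_t\|_k\le\mathbb E^\circ\big[\rho(x_t)\Lambda_t|Z_t-Z_t'|\big]\le C_y\gamma_t\Delta_t.$$

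Finally, $h$ has linear growth and $x_0$ is square integrable, so Jensen's inequality gives
$$\int\varphi_t\,dx\ge\exp\mathbb E^\circ\log(Z_t\Lambda_t)\ge1/C_y.$$
Hence $\|\pi_t-\pi'_t\|_k\le C_y\gamma_t^2\Delta_t$. In both cases we may take $\kappa_t=C_y\gamma_t^4$. ∎

A *feedback* is a continuous $U$-valued function $a(t,p)$ that is Lipschitz in $p$ for $\|\cdot\|_k$, uniformly in $t$.

**Corollary 2.** *Assume (B1)–(B3). For each feedback $a$ and flow $\mu$ there is a control $\alpha^{a,\mu}$ such that, for every regular $y$, the path $\alpha^{a,\mu}(y)$ is the unique solution of*
$$v_t=a(t,p_t[v,\mu,y]),\qquad 0\le t\le T.$$

*Proof.* Let $A$ be the Lipschitz constant of $a$, and iterate the equation from a constant path. By (6),
$$|v^{n+1}_t-v^n_t|^2\le A^2\kappa_t\int_0^t|v^n_s-v^{n-1}_s|^2\,ds.$$
Thus $\int_0^T|v^{n+1}-v^n|^2\,dt\le C(A^2\int_0^T\kappa\,dt)^n/n!$, and the iterates converge pointwise to a solution. Gronwall's lemma gives uniqueness. Each iterate is progressively measurable in $y$, so $\limsup_nv^n$ is the required control. ∎

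**Remark 3.1** (strong solutions; not used below). Under these controls, (5) and (2) have strong solutions. To see this, let $y$ and $y'=y+\int_0^\cdot e_s\,ds$ be regular, with $e$ bounded, and put $y^\theta=y+\theta(y'-y)$. Then
$$\partial_\theta\Lambda_t(y^\theta)=\Lambda_t(y^\theta)\int_0^th(x_s)e_s\,ds.$$
If $-r^2/2$ denotes the last term of (7) at $y^\theta$, this integral is at most $(r+|y_t^\theta|/\sqrt t)\|e\|_{L^2(0,t)}$ in absolute value. Moreover,
$$r\exp(-r^2/2)\le1,\qquad |y^\theta_t|/\sqrt t\le\gamma_t(y^\theta)\le\gamma_t(y)\vee\gamma_t(y').$$
The proof of Lemma 1 therefore extends (6) to filters driven by $y$ and $y'$, with $e_s^2$ added under the integral.

For two solutions with the same initial states and noises, $e=h(z)-h(z')$. Gronwall's lemma for $\int_0^t(|z-z'|^2+|u-u'|^2)\,ds$ gives pathwise uniqueness, and the Yamada–Watanabe theorem applies.

### 3.2. The Control Problem of the Generic Agent

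Let $\mathcal M$ be the set of laws $m$ on $C([0,T])$ with initial density $p_0$ such that
$$\int|x_t-x_s|^4\,dm\le8(K^4T^2+3\sigma^4)|t-s|^2\qquad\text{for all }s,t.$$
This set contains the law of $z$ under every $P^{\mu,\alpha}$. It is convex and weakly closed, and it is compact by Kolmogorov's tightness criterion. The marginal flow of each $m\in\mathcal M$ is $\frac12$-Hölder, and hence admissible in the sense of [17]. We also write $m$ for this flow.

- **(B4)** For each $m\in\mathcal M$ a feedback $a^m$ is given, whose control $\alpha^{a^m,m}$ minimizes $J^m$ over all controls.

In [17], $a^m$ is the minimizer in the Hamilton–Jacobi–Bellman equation
$$\partial_tV+\tfrac12\mathsf D^2V[hp,hp]+\min_{u\in U}\int\Big(\tfrac{\sigma^2}2\partial_x^2V_p+f[t,x,u,m_t]\,\partial_xV_p+L[x,u,m_t]\Big)p\,dx=0,$$
with $V(T,\cdot)=0$, where $V_p$ is the kernel of $\mathsf DV$. Hypotheses (A9) and (A10) there say that this equation has a unique $C^{1,2}$ solution and that the minimizer is a feedback.

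Its optimality is the classical verification theorem of Beneš and Karatzas [2, §5], on which [17] also relies. Under the growth and integrability conditions (A7) and (A8) of [17], that theorem gives $J^m(\alpha)\ge V(0,p_0)$ for every control, with equality if $\alpha_t$ attains the minimum along its own filter. Thus the hypotheses of [17] imply (B4).

## 4. Fixed Point Analysis of the MFG System

Let $\Phi(a,m)$ be the law of $z$ in (5) when the flow is $m$ and the control is $\alpha^{a,m}$. We say that $m$ is *consistent with* $a$ if $\Phi(a,m)=m$. A *solution of the MFG system* is a law $m$ that is consistent with $a^m$. This is the fixed point equation of [17], which maps a flow to its best response feedback and then to the law consistent with that feedback.

The *gain condition* of [17] is that $c_1c_2<1$ for two constants satisfying the following inequalities.

- **(G1)** $\|a^m-a^{m'}\|_\infty\le c_1D_T(m,m')$ for all $m,m'\in\mathcal M$.
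- **(G2)** $D_T(m,m')\le c_2\|a-a'\|_\infty$ whenever $m$ and $m'$ are consistent with best response feedbacks $a$ and $a'$, respectively.

Finiteness of these constants is part of that condition, and we use nothing else about them.

**Theorem 3.** *Assume (B1)–(B4) and (G1). Then the MFG system has a solution. If also (G2) holds and $c_1c_2<1$, the solution is unique.*

*Proof.* The map $\Psi(m)=\Phi(a^m,m)$ sends $\mathcal M$ into itself. We show that it is continuous.

Fix $m$, let $A$ be the Lipschitz constant of $a^m$, and put $d=D_T(m,m')$. Let $\alpha$ and $\alpha'$ be the best response controls for $m$ and $m'$. Along a regular path $y$, (G1) and (6) give
$$|\alpha_t-\alpha_t'|^2\le2c_1^2d^2+2A^2\kappa_t\int_0^t\big(|\alpha_s-\alpha_s'|^2+4d^2\big)\,ds.$$
By Gronwall's lemma, $\int_0^T|\alpha_t-\alpha'_t|^2\,dt\to0$ as $d\to0$. By (4) and bounded convergence under the fixed law $P^{m,\alpha}$,
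$$H_T\big(P^{m,\alpha}\,|\,P^{m',\alpha'}\big)\le\frac{K^2}{\sigma^2}\,\mathbb E_{P^{m,\alpha}}\int_0^T\big(|\alpha_t-\alpha_t'|^2+4d^2\big)\,dt\longrightarrow0.$$
Pinsker's inequality now gives continuity. Since $\mathcal M$ is nonempty, compact and convex, the Schauder–Tychonoff theorem provides a fixed point.

If $m$ and $m'$ are two solutions, then
$$D_T(m,m')\le c_2\|a^m-a^{m'}\|_\infty\le c_1c_2D_T(m,m').$$
Hence $m=m'$ when $c_1c_2<1$. ∎

This proves [17, Theorem 10], and shows that existence needs no smallness condition. The proof does not use optimality. Applied to a constant family $a^m\equiv a$, it shows that every feedback has a consistent law, and (G2) makes this law unique for best response feedbacks. So the map used in [17] is well defined under the gain condition.

**Remark 4.1** (a value for $c_2$; not used below). Suppose that the feedbacks act on $\pi_t$ and are $A$-Lipschitz in $L^1$. Let $P,P'$ be the two closed loop laws in (G2), and put $H_t=H_t(P|P')$. Evaluate both filters on the same observation path. The chain rule for entropy and Pinsker's inequality give
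$$\mathbb E_P\|\pi_t-\pi'_t\|_{L^1}^2\le2H_t,\qquad \|m_t-m_t'\|^2\le2H_t.$$
By (4),
$$H_t\le\frac3{2\sigma^2}\int_0^t\Big(K^2\|a-a'\|_\infty^2+2K^2(1+A^2)H_s\Big)\,ds.$$
Since $D_T(m,m')\le\sqrt{H_T/2}$, Gronwall's lemma yields (G2) with
$$c_2=\frac{K\sqrt T}{\sigma}\exp\Big(\frac{3K^2(1+A^2)T}{2\sigma^2}\Big).$$

## 5. The $\epsilon$-Nash Property of the Best Responses

We need one fact about independent samples.

**Lemma 4.** *Let $X_1,\dots,X_n$ be independent with $\mathbb EX_j^2\le M$, and let $\eta=\frac1n\sum_j(\delta_{X_j}-\operatorname{Law}X_j)$. Then $\mathbb E\exp(n\|\eta\|^2/8)\le C_M$, where $C_M$ depends only on $M$.*

*Proof.* For $l\in\mathbb Z$ put $I_l=[l,l+1)$ and $q_l=\frac1n\sum_j\mathbb P(X_j\in I_l)$. By independence, $\mathbb E\,\eta(S)^2\le q_l/n$ for every Borel set $S\subset I_l$. For Lipschitz $g$,
$$\int_{I_l}g\,d\eta=g(l)\,\eta(I_l)+\int_l^{l+1}g'(s)\,\eta\big((s,l+1)\big)\,ds.$$
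Therefore
$$\mathbb E\|\eta\|\le\frac2{\sqrt n}\sum_l\sqrt{q_l}\le\frac2{\sqrt n}\Big(\sum_l(1+l^2)q_l\Big)^{1/2}\Big(\sum_l\frac1{1+l^2}\Big)^{1/2}\le\frac{C_M}{\sqrt n}.$$

Changing one $X_j$ changes $\|\eta\|$ by at most $2/n$. By McDiarmid's bounded differences inequality [15], $Y=(\|\eta\|-\mathbb E\|\eta\|)_+$ satisfies $\mathbb P(Y>r)\le e^{-nr^2/2}$. Thus $\mathbb Ee^{nY^2/4}\le2$. The claim follows from $\|\eta\|^2\le2(\mathbb E\|\eta\|)^2+2Y^2$. ∎

Write $J_i^\mu$ for the generic cost when the initial law is that of $z_i(0)$.

**Theorem 5.** *Assume (B0) and (B1), and let $\mu$ be a flow. For each $i$, let $\alpha_i$ be a control minimizing $J_i^\mu$, and let $\mu_t^i$ be the resulting law of $z(t)$ in (5). Put*
$$\delta_N=\sup_{t\le T}\Big\|\frac1N\sum_i\mu_t^i-\mu_t\Big\|.$$
*Then, for every $N\ge2$, every $i$ and every centralized control $\beta$,*
$$J_i^N(\alpha_i,\alpha_{-i})\le J_i^N(\beta,\alpha_{-i})+C\big(\delta_N+N^{-1/2}\big),$$
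*where $C$ depends only on $K$, $T$ and $\sigma$.*

*Proof.* Take $i=1$, and put $n=N-1$ and $\varepsilon=\delta_N+N^{-1/2}$. The empirical measure $\mu^-_t=\frac1n\sum_{j\ge2}\delta_{z_j(t)}$ of the other agents satisfies $\|\mu^N_t-\mu_t^-\|\le2/N$.

Fix the functionals $u_1=\beta$ and $u_j=\alpha_j(y_j)$ for $j\ge2$. Define three laws by inserting the following measures in the drifts $f[t,z_j,u_j,\cdot\,]$.

| Law | Agent $1$ | Agents $j\ge2$ |
|---|---|---|
| $P$ (the game) | $\mu^N_t$ | $\mu^N_t$ |
| $P'$ (agent 1 cut off) | $\mu_t$ | $\mu^-_t$ |
| $Q$ (no interaction) | $\mu_t$ | $\mu_t$ |

*Step 1: the empirical measure.* Put
$$e(t)=\mathbb E_P\|\mu_t^N-\mu_t\|^2,\qquad \eta_t=\mu^-_t-\frac1n\sum_{j\ge2}\mu^j_t.$$
The triangle inequality gives $\|\mu^N_t-\mu_t\|\le\|\eta_t\|+\delta_N+4/N$.

Under $Q$, each agent $j\ge2$ solves its own copy of (5). By uniqueness in law, the states $z_j(t)$, $j\ge2$, are independent with laws $\mu_t^j$. Their second moments are bounded by (B0) and (B1). The entropy inequality in (1), Lemma 4 and (4) give
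$$\frac n8\,\mathbb E_P\|\eta_t\|^2\le H_t(P|Q)+C\le CN\int_0^te(s)\,ds+C.$$
Thus $e(t)\le C\varepsilon^2+C\int_0^te(s)\,ds$, and Gronwall's lemma gives $e(t)\le C\varepsilon^2$.

*Step 2: cutting off agent 1.* Between $P$ and $P'$, the drift of agent 1 changes by at most $K\|\mu^N_t-\mu_t\|$. Each of the other $n$ drifts changes by at most $2K/N$. By (4),
$$H_T(P|P')\le\frac{K^2}{2\sigma^2}\Big(\int_0^Te(t)\,dt+\frac{4nT}{N^2}\Big)\le C\varepsilon^2.$$
The functional $G=\int_0^TL[z_1(t),\beta_t,\mu_t]\,dt$ is bounded by $KT$. Pinsker's inequality therefore gives
$$\big|J_1^N(\beta,\alpha_{-1})-\mathbb E_{P'}G\big|\le K\int_0^T\sqrt{e(t)}\,dt+KT\sqrt{2H_T(P|P')}\le C\varepsilon.\tag{8}$$

*Step 3: optimality.* Let $\omega_1$ denote the paths of agent 1, and $\omega_-$ those of the others. Under $P'$, the drifts of the others involve only $\omega_-$. So (3) has the form
$$\frac{dP'}{dP^0}=M_1(\omega_1,\omega_-)\,M_-(\omega_-),$$
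where $M_-$ has mean one.

Since $P^0$ is a product measure, $\omega_-$ may be frozen in the stochastic integral defining $M_1$. For almost every $\omega_-$, the function $M_1(\cdot,\omega_-)$ is then the density (3) of the generic agent with flow $\mu$ and control $\beta(\cdot,y_-)$, where $y_-=(y_2,\dots,y_N)$. Fubini's theorem gives
$$\mathbb E_{P'}G=\mathbb E_{P^0}\big[M_-\,J_1^\mu\big(\beta(\cdot,y_-)\big)\big]\ge J_1^\mu(\alpha_1),$$
with equality when $\beta=\alpha_1$. Applying (8) to $\alpha_1$ and then to $\beta$, we obtain
$$J_1^N(\alpha_1,\alpha_{-1})\le J^\mu_1(\alpha_1)+C\varepsilon\le J_1^N(\beta,\alpha_{-1})+2C\varepsilon.\qquad∎$$

**Corollary 6.** *Assume (B0)–(B4), and let $m$ solve the MFG system. Suppose that every agent has initial density $p_0$, runs the filter of the generic agent on its own observations, and applies the feedback $a^m$. These controls form a $C/\sqrt N$-Nash equilibrium against all centralized controls.*

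*Proof.* Take $\mu=m$ and $\alpha_i=\alpha^{a^m,m}$ in Theorem 5. Consistency gives $\mu^i_t=m_t$, so $\delta_N=0$. ∎

This proves [17, Theorem 12]. The bound there is $O(\epsilon_N+1/\sqrt N)$, where $\epsilon_N\ge0$ measures the dispersion of the initial means. In that setting each limiting state starts from $z_i(0)$ and has law $\mu_t$ at time $t$ [17, §§3.2, 5]. The initial laws therefore agree, as in Corollary 6.

## 6. An Example with Unequal Initial Laws

Theorem 5 also covers unequal initial laws, through $\delta_N$. In that case no error term depending only on the initial means can take its place.

Let $U=[-1,1]$, $f=u$, $h=0$ and $L=(u-\cos\xi)^2$, and let $p_0$ be the $N(0,1)$ density. The best response to $\mu$ is the deterministic control $\alpha_t=\int\cos\xi\,\mu_t(d\xi)$. The MFG system reduces to
$$\alpha_t=e^{-(1+\sigma^2t)/2}\cos\Big(\int_0^t\alpha_s\,ds\Big),$$
which has a unique solution.

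Now start every second agent from $N(0,2)$ instead. All initial means are zero, so $\epsilon_N=0$. If all agents use $\alpha$, then $\frac1N\sum_j\mathbb E\cos z_j(t)\to\theta\alpha_t$, where $\theta=(1+e^{-1/2})/2$. An agent that switches to $\theta\alpha$ gains an amount tending to
$$(1-\theta)^2\int_0^T\alpha_t^2\,dt>0.$$

## 7. Conclusions

The $\epsilon$-Nash theorem of [17] follows from two applications of the entropy formula (4), one concentration bound and Fubini's theorem. The argument needs a bounded drift, Lipschitz coupling and nondegenerate additive state noise. It needs no coupling of trajectories, no robustness of the filter and no continuity of the controls. The fixed point theorem follows from the single pathwise estimate (6), and the gain condition is required only for uniqueness.
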